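# Loss and recovery of the true components in normalized generalized gamma mixtures of gamma and normal kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hierarchical mixtures whose mixing measure is a normalized generalized gamma process with parameters $(\sigma,\kappa)$. The kernel is gamma or univariate normal, both of its parameters are mixed, and the centering measure is of the usual gamma or normal-gamma type. The data come from a finite mixture of the same kernels. We prove that, for every fixed $\sigma\in(0,1)$ and $\kappa>0$, the posterior of the mixing measure is inconsistent at every such mixture, although the distribution function is estimated consistently. If $r$ is the smallest true rate or precision, then for any $\rho<1+\sigma$ the posterior abandons all kernels with rate or precision at most $\rho r$. At least one true component is therefore lost, and no fixed number of clusters can hold almost all the data. The components are recovered when $\sigma\kappa=0$ and, for $\kappa=n^{-\gamma}$ with $\gamma\ge0$, exactly when $\gamma\ge\sigma$. They are also recovered when $(\sigma,\kappa)$ minimizes the Bayes factor over the whole family or has a beta-gamma prior.

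**Keywords:** Bayes factor, Bayesian nonparametrics, clustering, mixing measure, normalized completely random measures, posterior inconsistency.

**AMS 2020 Mathematics Subject Classification:** 62G20, 62F15, 62H30, 60G57.

## 1 Introduction

This paper asks whether a nonparametric hierarchical mixture finds the components of a finite mixture when its kernel is correctly specified. The normalized inverse-Gaussian and, more generally, the normalized generalized gamma (NGG) processes were proposed as mixing measures in order to improve on the clustering behaviour of the Dirichlet process; see Lijoi, Mena and Prünster (2005, 2007) and Barrios *et al.* (2013). Argiento, Guglielmi and Pievatolo (2008) used NGG processes to mix gamma kernels over shape and rate, and chose the parameters $(\sigma,\kappa)$ by minimizing a Bayes factor. In their experiments the density estimate hardly depended on $(\sigma,\kappa)$, the clustering did, and good fit seemed to compete with correct identification of the components. This leaves two questions. Which members of the NGG family identify the components, and does the Bayes factor select them?

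Most negative results on clustering concern the *number* of clusters. Miller and Harrison (2014) proved that its posterior is inconsistent for Dirichlet and Pitman–Yor mixtures, and Alamichel *et al.* (2024) extended this to Gibbs-type priors, NGG processes included. Ascolani *et al.* (2023) showed that a prior on the Dirichlet total mass restores consistency for some kernels. However, a single spurious singleton is enough to spoil the count. When the mixing measure is estimated consistently at a known rate, the count can be repaired by merging and truncating atoms (Guha, Ho and Nguyen, 2021).

Consistency for the mixing measure is thus the more basic property. It was established for Dirichlet location mixtures by Nguyen (2013), and for mixtures with a common unknown scale by Bariletto *et al.* (2026). Closest to our setting, Ascolani (2026) showed that a Dirichlet location mixture fitted to a finite mixture produces one large cluster per true component, the other clusters holding a vanishing fraction of the data. He mentions completely random measures as a direction for extension.

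These results concern identifiable models. When both parameters of a gamma or normal kernel are mixed, as is common in applications, finite mixtures are identifiable (Teicher, 1963) but infinite ones are not (see Le *et al.*, 2026). The posterior must then choose between the finite representation of the true density and many infinite ones, and one might expect it always to choose the finite one.

Our main result, Theorem 1, is that the NGG posterior does not. For gamma and univariate normal kernels with the standard centering measures of Section 2.3, and for any fixed $\sigma\in(0,1)$ and $\kappa>0$, the posterior mass near the true component with the heaviest right tail tends to zero. That component is replaced by an unbounded number of kernels whose rate, or precision, is asymptotically larger by a factor of at least $1+\sigma$. This happens at every finite mixture and affects a positive fraction of the sample. Unlike the failure studied by Cai, Campbell and Broderick (2021), it involves no misspecification of the kernel.

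We then show that non-identifiability alone is not the cause. Theorem 2 says that, uniformly over the NGG family, wrong mixing measures carry a marginal likelihood that is smaller than the true likelihood by more than any power of $n$. Together the two theorems locate the boundary between failure and success at $\log\kappa=-\sigma\log n$, and show that the minimizer of the Bayes factor recovers the components. At the level of the mixing measure, therefore, there is asymptotically no conflict between fit and identification.

Section 2 sets out the model. Sections 3 and 4 state the negative and the positive results, and Section 5 works out two examples. All proofs are in the Appendix.

## 2 Hierarchical mixtures with an NGG mixing measure

The model is

$$
V_i\mid\theta_i\overset{ind}{\sim}k(\cdot;\theta_i),\qquad \theta_i\mid P\overset{iid}{\sim}P,\qquad P\sim NGG(\sigma,\kappa,P_0). \tag{1}
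$$

We write $h=(\sigma,\kappa)$ and $V=(V_1,\dots,V_n)$. Probability under (1) is $\mathbb P_h$, the marginal density of the data is $m_h(V)$, and the posterior is $\Pi_h(\cdot\mid V)$. A *cluster* is a maximal set of observations sharing the same $\theta_i$. The relative sizes and the parameters of the clusters are recorded by

$$
Q_n=\frac1n\sum_{i=1}^n\delta_{\theta_i}.
$$

For a finite measure $\nu$ on the parameter space $\Theta$ we put $g_\nu(v)=\int k(v;\theta)\,\nu(d\theta)$, and $F_\nu$ denotes the corresponding distribution function.

### 2.1 The NGG process

For $\sigma\in[0,1)$ and $\kappa>0$, let $\mu$ be the generalized gamma measure of Brix (1999). This is the completely random measure with Lévy intensity $e^{-s}\Lambda(ds,d\theta)$, where

$$
\Lambda(ds,d\theta)=\frac{\kappa}{\Gamma(1-\sigma)}\,s^{-1-\sigma}\,ds\,P_0(d\theta). \tag{2}
$$

Then $P=\mu/T$ with $T=\mu(\Theta)$, and

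$$
\mathbb E\,e^{-uT}=e^{-\psi(u)},\qquad \psi(u)=\frac\kappa\sigma\{(1+u)^\sigma-1\}.
$$

The value $\sigma=0$ gives the Dirichlet process, with $\psi(u)=\kappa\log(1+u)$, and $\sigma=1/2$ gives the normalized inverse-Gaussian process. For $\kappa=0$ and $\sigma>0$ we take $P$ to be the normalized $\sigma$-stable process, which is the limit as $\kappa\to0$, and we set $\psi=0$. The family is thus indexed by

$$
H=\big([0,1)\times[0,\infty)\big)\setminus\{(0,0)\}.
$$

For every $h\in H$, the measure $P$ is discrete, and its atoms are i.i.d. from $P_0$ and independent of its weights.

### 2.2 Partition and posterior distributions

The probability that $\theta_1,\dots,\theta_n$ induce a given partition with block sizes $e_1,\dots,e_m$ is

$$
p_h(e_1,\dots,e_m)=W_{n,m}(h)\prod_{j=1}^m(1-\sigma)_{e_j-1},\qquad
W_{n,m}(h)=\frac{\kappa^m}{\Gamma(n)}\int_0^\infty\frac{u^{n-1}e^{-\psi(u)}}{(1+u)^{n-m\sigma}}\,du, \tag{3}
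$$

where $(x)_e$ is the rising factorial (Lijoi, Mena and Prünster, 2007). For $\kappa=0$ one has $W_{n,m}=\sigma^{m-1}\Gamma(m)/\Gamma(n)$. Given the partition, the distinct values are i.i.d. from $P_0$.

Now let $\sigma,\kappa>0$. Let $\Gamma_n\sim\text{gamma}(n,1)$ be independent of all other variables, and put

$$
U=\Gamma_n/T,\qquad \lambda=1+U.
$$

James, Lijoi and Prünster (2009) showed that, given $U$ and $\theta_1,\dots,\theta_n$, the measure $\mu$ is the sum of a completely random measure with intensity $e^{-\lambda s}\Lambda(ds,d\theta)$ and of positive jumps at the distinct $\theta_i$.

We also need the law of $\mu$ given $U$ and $V$ only. Let $\mathbb E_\Lambda$ denote expectation when $\mu$ is the stable completely random measure with intensity $\Lambda$. With respect to this law the prior of $\mu$ has density $e^{\kappa/\sigma-T}$. Given $\mu$, the pair $(U,V)$ has density $u^{n-1}e^{-uT}\prod_ig_\mu(v_i)/\Gamma(n)$. Hence

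$$
\Pi_h(\mu\in\mathcal A\mid U,V)=\frac{\mathbb E_\Lambda[L(\mu)\,1_{\mathcal A}(\mu)]}{Z},\qquad
L(\mu)=e^{-\lambda\mu(\Theta)}\prod_{i=1}^ng_\mu(V_i),\qquad Z=\mathbb E_\Lambda L(\mu). \tag{4}
$$

### 2.3 Kernels, centering measure and true density

Throughout the paper $\theta=(\vartheta_1,\vartheta_2)$, and one of the following holds, with arbitrary fixed hyperparameters in $P_0$.

**(G)** The kernel is gamma with shape $\vartheta_1$ and rate $\vartheta_2$, $\Theta=(0,\infty)^2$, and $P_0$ is a product of two gamma distributions.

**(N)** The kernel is normal with mean $\vartheta_1$ and precision $\vartheta_2$, and $\Theta=\mathbb R\times(0,\infty)$. Under $P_0$, $\vartheta_2$ is gamma distributed. Given $\vartheta_2$, $\vartheta_1$ is normal with constant mean and with variance either constant or proportional to $1/\vartheta_2$.

Case (G) is the model of Argiento, Guglielmi and Pievatolo (2008). Case (N) is the usual location-scale normal mixture.

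Under the true law $\mathbb P_*$ the observations are i.i.d. with density $f_*=g_{G_*}$ and distribution function $F_*$, where

$$
G_*=\sum_{j=1}^Jp_j\,\delta_{\theta_j^*},\qquad 1\le J<\infty,
$$

has positive weights and distinct atoms in $\Theta$. We denote by $r$ the smallest value of $\vartheta_2$ among these atoms.

Events $E_n$ are said to hold *asymptotically a posteriori* (a.a.p.) if their posterior probability tends to one in $\mathbb P_*$-probability. Given disjoint open neighbourhoods $N_1,\dots,N_J$ of the true atoms, put

$$
\Delta(G)=\max_{j\le J}\{p_j-G(N_j)\}.
$$

We say that the posterior *recovers the components* if, for all such neighbourhoods and all $\eta>0$, both $\Delta(P)\le\eta$ and $\Delta(Q_n)\le\eta$ hold a.a.p. This is weak consistency of $P$ and $Q_n$ at $G_*$. It allows any number of negligible extra clusters.

## 3 Loss of the true components

We let $\kappa$ depend on $n$ in order to find the boundary of the phenomenon. A fixed NGG prior corresponds to $\gamma=0$.

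**Theorem 1.** *Assume (G) or (N), and let the data come from any finite mixture $f_*$. Let $\sigma\in(0,1)$ and $\kappa=\kappa_0n^{-\gamma}$, with $\kappa_0>0$ and $0\le\gamma<\sigma$. Put*

$$
\bar\rho=\frac{1+\sigma}{1+\gamma}>1,
$$

*and fix $\rho\in[1,\bar\rho)$ and $\eta>0$. Then:*

*(a) $\|F_P-F_*\|_\infty\le\eta$ a.a.p.*

*(b) For every compact $B\subset\{\theta\in\Theta:\vartheta_2\le\rho r\}$, we have $P(B)\le n^{\rho/\bar\rho-1+\eta}$ a.a.p.*

*(c) $P(\vartheta_2\le\rho r)\le\eta$ and $Q_n(\vartheta_2\le\rho r)\le\eta$ a.a.p. In particular, the posterior does not recover the components.*

*(d) For every integer $m\ge1$ there is $c_m>0$ such that, a.a.p., the $m$ largest clusters together contain at most $(1-c_m)n$ observations.*

Under a fixed NGG prior, every true component with $\vartheta_2<(1+\sigma)r$ is therefore lost, whatever its weight and however well it is separated from the others. Discarding small clusters or merging nearly equal ones cannot bring it back, since a whole neighbourhood of its parameter is asymptotically empty.

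**Remark 1.** Here is an informal account of the proof for $\gamma=0$. Put $\alpha=\sigma/(1+\sigma)$. To fit a finite mixture, the posterior must make the small jumps of $\mu$ negligible, and it does so by inflating $T$. The factor $e^{-s}$ in the Lévy intensity stops $T$ at about $n^{\alpha}$. The small jumps that remain include very diffuse kernels, and these suffice to explain roughly the $n^\alpha$ largest observations.

The large jumps are thus left to fit a sample whose right tail has been removed. A true kernel wastes mass on that tail, at a cost in log-likelihood that is a power of $n$. A mixture of narrower kernels can imitate it everywhere else and avoid the waste, at a cost in log-prior that is only a power of $\log n$.

**Remark 2.** Theorem 1 does not identify the limit of $P$. We do not claim that the factor $\bar\rho$ is the largest possible, nor that the components with $\vartheta_2>\bar\rho r$ survive. The range $\gamma<\sigma$, on the other hand, is sharp, as the next section shows.

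## 4 Recovery of the components via Bayes factors

Argiento, Guglielmi and Pievatolo (2008) choose $h$ by minimizing

$$
BF(h)=\frac{\prod_{i=1}^ng_{P_0}(V_i)}{m_h(V)}.
$$

The numerator does not depend on $h$, so this amounts to maximizing

$$
R_n(h)=\frac{m_h(V)}{\prod_{i=1}^nf_*(V_i)}.
$$

**Theorem 2.** *Assume (G) or (N), and let the data come from any finite mixture $f_*$. For all neighbourhoods $N_j$ as above and all $\eta,\beta>0$,*

$$
n^\beta\,\sup_{h\in H}\ R_n(h)\,\Pi_h\big(\Delta(P)>\eta\ \text{ or }\ \Delta(Q_n)>\eta\mid V\big)\longrightarrow0
$$

*in $\mathbb P_*$-probability.*

Any choice of $h$, data-dependent or not, for which $R_n(h)$ is at least a negative power of $n$ therefore recovers the components. The strategy of comparing such an evidence bound with the prior mass of unwanted configurations is that of Rousseau and Mengersen (2011), Hairault, Robert and Rousseau (2022) and Ascolani (2026). Here the unwanted configurations include exact representations of $f_*$, and the comparison must be uniform in $h$.

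**Corollary 1.** *In the setting of Theorem 2, the posterior recovers the components in each of the following cases.*

*(a) Either $\sigma=0$ and $\kappa>0$ is fixed, or $\sigma\in(0,1)$ is fixed and $0\le\kappa=O(n^{-\sigma})$.*

*(b) The parameter is a statistic $\hat h$ such that $BF(\hat h)\le n^CBF(h_0)$ for some constant $C$ and some fixed $h_0\in H$ with one coordinate equal to zero. This includes any $\hat h$ that minimizes $BF$ over $H$ up to a constant factor.*

*(c) The parameter has a prior $\pi$ such that, for some $C>1$ and all small $t>0$,*

$$
\pi\{\sigma\le1-1/C,\ \ \kappa\le C,\ \ t\le\min(\sigma,\kappa)\le2t\}\ge t^C .
$$

Condition (c) holds for independent beta and gamma priors on $\sigma$ and $\kappa$. It still holds if one of the two parameters is instead fixed at a positive value. Theorem 1 and Corollary 1 together give the following classification.

**Corollary 2.** *Assume (G) or (N), and let the data come from any finite mixture $f_*$.*

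*(a) For fixed $(\sigma,\kappa)\in H$, the components are recovered if and only if $\sigma\kappa=0$.*

*(b) For fixed $\sigma\in(0,1)$ and $\kappa=\kappa_0n^{-\gamma}$, with $\kappa_0>0$ and $\gamma\ge0$, they are recovered if and only if $\gamma\ge\sigma$.*

*(c) If $BF$ is minimized over a fixed finite subset of $H$, they are recovered if and only if this set contains a point with $\sigma\kappa=0$.*

**Remark 3.** For the parameters of Theorem 1 and suitable $N_j$ and $\eta$, the posterior probability in Theorem 2 tends to one. Hence $R_n(h)$ decays faster than any power of $n$, whereas for a Dirichlet process it is at least a negative power of $n$ (Lemma 1). So $BF(h)/\inf_HBF$ grows faster than any power of $n$: the Bayes factor exposes the priors that lose a component.

## 5 Illustrations

### 5.1 Three gamma components

The simulated example of Argiento, Guglielmi and Pievatolo (2008) is

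$$
f_*=0.2\,\text{gamma}(40,20)+0.6\,\text{gamma}(6,1)+0.2\,\text{gamma}(200,20),
$$

so that $r=1$. Sixty per cent of the population comes from a kernel with rate 1. Yet, for fixed $\sigma,\kappa>0$ and any $\rho<1+\sigma$, the fraction of observations assigned to kernels with rate at most $\rho$ tends to zero a posteriori.

The grid used by those authors has $\sigma\ge0.01$ and $\log\kappa\ge-5$. By Corollary 2(c) it would fail if it were kept fixed as $n\to\infty$, and adding one point on either axis removes the defect. Their closing suggestion, a prior on $(\sigma,\kappa)$, is supported by Corollary 1(c).

### 5.2 One normal component

Let $f_*$ be the standard normal density, and fix $\sigma,\kappa>0$ in model (N). By Theorem 1(c), for any $\eta>0$, all but a vanishing fraction of the observations are assigned to clusters whose variance parameter is below $(1+\sigma)^{-1}+\eta$. The size of the largest cluster can also be bounded explicitly.

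**Corollary 3.** *Assume (N), $J=1$, and fixed $\sigma\in(0,1)$ and $\kappa>0$. For every $\eta>0$, a.a.p. the largest cluster contains at most $\{(1+\sigma)^{-1/2}+\eta\}n$ observations.*

For the normalized inverse-Gaussian process, the within-cluster variance is thus asymptotically at most two thirds of the true one, and at least 18% of a homogeneous normal sample lies outside the largest cluster.

These are asymptotic statements. The proof needs $n^{\sigma/(1+\sigma)}$ to exceed a power of $\log n$, and it says nothing about samples of a few hundred. Finding the sample size at which the effect appears, and the limit of $P$ in Theorem 1, are natural problems for future work.

## Appendix

### Preliminaries

Put $\ell=\log n$. The letters $C,c$ denote positive constants that may change from line to line, and $n$ is always large enough.

Let $b(v)=v$ under (G) and $b(v)=v^2/2$ under (N). Choose $C_0>2/r$ so large that, with $\mathbb P_*$-probability tending to one, all observations lie in $I_n$, where

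$$
\begin{aligned}
&\text{(G):}&& I_n=[n^{-C_0},\bar v_n],&&\Theta_n=[\ell^{-5},\ell^5]^2,\\
&\text{(N):}&& I_n=[-\bar v_n,\bar v_n],&&\Theta_n=[-\ell^5,\ell^5]\times[\ell^{-5},\ell^5],
\end{aligned}
$$

and $\bar v_n>0$ solves $b(\bar v_n)=C_0\ell$. The diffuse kernels of Remark 1 are those with parameter in

$$
D_n=[1,2]\times[1/\ell,2/\ell].
$$

Let $p_0$ be the density of $P_0$. The following facts are immediate from the formulas for $k$ and $p_0$:

$$
|\nabla_\theta\log k(v;\theta)|\le\ell^C\quad\text{and}\quad p_0(\theta)\ge\exp(-\ell^C)\qquad(v\in I_n,\ \theta\in\Theta_n); \tag{5}
$$

$$
P_0(D_n)\ge\ell^{-C}\quad\text{and}\quad k(v;\theta)\ge\ell^{-C}\qquad(1\le v\le\bar v_n+1,\ \theta\in D_n); \tag{6}
$$

$$
\log k(v;\theta)=-\{\vartheta_2+o(1)\}\,b(v)\quad\text{as }v\to\infty,\text{ uniformly on compact subsets of }\Theta. \tag{7}
$$

For any event $E$ in the model, which may involve $V$ as well as latent variables, Fubini's theorem gives

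$$
\mathbb E_*\big[R_n(h)\,\Pi_h(E\mid V)\big]=\mathbb P_h(E). \tag{8}
$$

This is the usual device for discarding events of small prior probability (Ghosal, Ghosh and van der Vaart, 2000).

We also use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For nonnegative measurable $f$ it states that

$$
\mathbb E_\Lambda\sum f(x_1,\dots,x_m;\mu)=\int\mathbb E_\Lambda f\Big(x_1,\dots,x_m;\ \mu+\sum_{j=1}^ms_j\delta_{\xi_j}\Big)\prod_{j=1}^m\Lambda(dx_j), \tag{9}
$$

where $x_j=(s_j,\xi_j)$ and the sum on the left runs over ordered $m$-tuples of distinct (jump, location) pairs of $\mu$.

**Lemma 1.** *There is $C$ such that, with $\mathbb P_*$-probability tending to one, simultaneously for all $h\in H$ and $u>0$,*

$$
R_n(h)\ge n^{-C}(1-\sigma)^J(\sigma+\kappa)^{J-1}\exp\{-n/u-\psi(u)\}.
$$

*Proof.* For $\kappa>0$, the substitution $y=\psi(x)$ in (3) gives

$$
\Gamma(n)W_{n,J}=\int_0^\infty\Big(\frac{x}{1+x}\Big)^{n-1}(\kappa+\sigma y)^{J-1}e^{-y}\,dy\ \ge\ (\sigma+\kappa)^{J-1}e^{-n/u-\psi(u)-1},
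$$

where we kept only $y\ge\psi(u)+1$. The same lower bound is obvious for $\kappa=0$.

Call a labelling $a\in\{1,\dots,J\}^n$ *good* if each label $j$ occurs $n_j\ge2$ times. Then $(1-\sigma)_{n_j-1}\ge(1-\sigma)n_j!/n^2$. Also $\prod_jn_j!\ge n!\prod_jp_j^{n_j}$, because a multinomial probability is at most one. Hence

$$
p_h(n_1,\dots,n_J)\ge n^{-C}\,Y\prod_{i=1}^np_{a_i},\qquad Y=(1-\sigma)^J(\sigma+\kappa)^{J-1}e^{-n/u-\psi(u)}.
$$

Consider the event that the clusters are the classes of $a$ and that, for each $j$, the parameter of class $j$ lies in the square of side $n^{-2}$ centred at $\theta_j^*$. These events are disjoint for different good $a$. If all $V_i\in I_n$, then by (5) each of them contributes at least $n^{-C}Y\prod_ip_{a_i}k(V_i;\theta^*_{a_i})$ to $m_h(V)$. Summing over good $a$,

$$
R_n(h)\ge n^{-C}\,Y\ \mathbb P_*(\text{the true labelling is good}\mid V).
$$

The last factor does not depend on $h$ or $u$, and it tends to one in probability. □

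### The main estimate

In this part $h$ is as in Theorem 1. Put

$$
\alpha=\frac{\sigma-\gamma}{1+\sigma}=1-\frac1{\bar\rho}\in(0,1/2),\qquad\text{so that}\qquad\kappa\,n^{(1-\alpha)\sigma}=\kappa_0n^\alpha.
$$

Lemma 1 with $u=n^{1-\alpha}$ gives $R_n(h)\ge\exp(-Cn^\alpha)$ with probability tending to one. By (8) and Markov's inequality,

$$
\mathbb P_h(E_n)\le\exp(-n^{\alpha+\delta})\ \text{ for some }\delta>0\quad\Longrightarrow\quad E_n^c\text{ holds a.a.p.} \tag{10}
$$

**Lemma 2.** *For every $\delta\in(0,\alpha)$, a.a.p.*

$$
T\le n,\qquad\lambda T\ge n/2,\qquad\lambda\le n^{1-\alpha+\delta},\qquad\lambda\mu(D_n)\ge n^{\alpha-\delta}.
$$

*Proof.* Put $\delta'=\sigma\delta/2$. The variable $UT=\Gamma_n$ is independent of $V$, so $n/2\le UT\le2n$ a.a.p. Since $\mathbb E\,e^T=e^{\kappa/\sigma}$, Markov's inequality and (10) give $T\le2n^{\alpha+\delta'}$ a.a.p. This proves the first two claims. It also shows that $U\ge n^{1-\alpha-\delta'}/4$ a.a.p. Consequently $\lambda T\le4n$ and, by (6), $\kappa\lambda^\sigma P_0(D_n)\ge n^{\alpha-\delta'}$ a.a.p.

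Condition on $U$, $V$ and $\theta_1,\dots,\theta_n$. By the representation in Section 2.2, $\lambda\mu(D_n)$ dominates a variable with mean $\kappa\lambda^\sigma P_0(D_n)$ and variance $1-\sigma$ times that mean. Chebyshev's inequality yields

$$
\lambda\mu(D_n)\ge\tfrac12\kappa\lambda^\sigma P_0(D_n)\quad\text{a.a.p.}, \tag{11}
$$

and the fourth claim follows.

By (6), every kernel in $D_n$ puts mass at least $\ell^{-C}$ outside $I_n$. Therefore

$$
\mathbb P_h\big(\text{all }V_i\in I_n,\ \ nP(D_n)>n^{\alpha+\delta'}\big)\le\exp(-\ell^{-C}n^{\alpha+\delta'}).
$$

By (10), a.a.p. $\lambda\mu(D_n)=\lambda T\,P(D_n)\le4n^{\alpha+\delta'}$. Combined with (11), this gives $\kappa\lambda^\sigma\le\kappa_0n^{\alpha+2\delta'}$, which is the third claim. □

The next lemma replaces a kernel by a mixture of narrower kernels from which the right tail is missing.

**Lemma 3.** *Let $B\subset\Theta$ be compact and let $1\le v_n\le\bar v_n$. There are subprobability measures $\tau_\theta$ on $\Theta_n$, depending measurably on $\theta\in B$, such that*

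$$
g_{\tau_\theta}(v)\ge(1-1/n)\,k(v;\theta)\qquad(v\in I_n,\ v\le v_n),
$$

$$
q(\theta):=1-\tau_\theta(\Theta_n)\ge\frac12\int_{v_n+2}^{v_n+3}k(v;\theta)\,dv.
$$

*Proof.* Let $X\sim k(\cdot;\theta)$, and let $Y$ be the following noisy measurement of $X$. Given $X=v$, under (G) the variable $\ell^3Y$ is Poisson with mean $\ell^3v$, and under (N) $Y$ is normal with mean $v$ and variance $\ell^{-3}$. By conjugacy, $X$ given $Y$ has density $k(\cdot;\theta_Y)$, where respectively

$$
\theta_Y=(\vartheta_1+\ell^3Y,\ \vartheta_2+\ell^3),\qquad
\theta_Y=\Big(\frac{\vartheta_1\vartheta_2+\ell^3Y}{\vartheta_2+\ell^3},\ \vartheta_2+\ell^3\Big).
$$

On the event $E=\{-\bar v_n-1\le Y\le v_n+1\}$ we have $\theta_Y\in\Theta_n$. Put $\tau_\theta(\cdot)=\Pr(\theta_Y\in\cdot,\ E)$. By Bayes' theorem,

$$
g_{\tau_\theta}(v)=k(v;\theta)\Pr(E\mid X=v).
$$

For $|v|\le\bar v_n+3$, Chernoff's bound gives $\Pr(|Y-v|\ge1\mid X=v)\le2e^{-c\ell^2}\le1/n$. So $\Pr(E\mid X=v)$ is at least $1-1/n$ when $v\in I_n$ and $v\le v_n$, and at most $1/n$ when $v_n+2\le v\le v_n+3$. □

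We now show that inserting any such mixture into $\mu$ has a small prior cost. The moment-matching step is the technique of Ghosal and van der Vaart (2001).

**Lemma 4.** *Suppose that all $V_i\in I_n$ and $\lambda\le n$. For every measure $\nu$ on $\Theta_n$ of mass at most $n$,*

$$
\mathbb E_\Lambda\big[L(\mu+\nu)\,1\{\mu(\Theta)\le n\}\big]\le\exp(\ell^C)\,Z,
$$

*where $C$ does not depend on $\nu$, $\lambda$ or $V$.*

*Proof.* Write $k(v;\theta)=k_0(\theta)\exp\{\omega(\theta)\cdot\chi(v)\}$. Under (G) take $\omega=(\vartheta_1-1,-\vartheta_2)$ and $\chi=(\log v,v)$. Under (N) take $\omega=(\vartheta_1\vartheta_2,-\vartheta_2)$ and $\chi=(v,v^2/2)$. For $v\in I_n$ and $\theta\in\Theta_n$ we have $|\omega\cdot\chi|\le M:=\ell^{12}$.

On $[-M,M]$, the Taylor polynomial of degree $d=\lceil8M\rceil$ approximates the exponential with relative error at most $e^{2M}M^{d+1}/(d+1)!\le e^{-6M}$. By Carathéodory's theorem there is a measure $\nu'=\sum_{j=1}^Ns_j\delta_{\xi_j}$ on $\Theta_n$, with $N\le(d+1)^2+1$, that has the same mass as $\nu$ and gives the same integral to each function $k_0\,\omega_1^i\omega_2^j$, $0\le i,j\le d$. On $I_n$ we then have $g_\nu\le(1+3e^{-6M})g_{\nu'}$. So $L(\mu+\nu)\le2L(\mu+\nu')$ for every $\mu$.

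Define the boxes

$$
\mathcal B_j=[s_j+n^{-2},\,s_j+2n^{-2}]\times\{\theta\in\Theta_n:|\theta-\xi_j|_\infty\le n^{-2}\}.
$$

By (2) and (5), $\Lambda(\mathcal B_j)\ge\exp(-\ell^C)$. Let $\nu''$ consist of one jump from each box. Its mass exceeds that of $\nu'$ by at most $2Nn^{-2}$, and by (5), $g_{\nu''}\ge\exp(-\ell^Cn^{-2})g_{\nu'}$ on $I_n$. Since $\lambda\le n$, it follows that $L(\mu+\nu')\le2L(\mu+\nu'')$. Moreover $\mu(\Theta)\le n$ implies $(\mu+\nu'')(\Theta)\le3n$.

A measure of mass at most $3n$ has at most $3n^3$ jumps of size at least $n^{-2}$. Integrating over the boxes and applying (9),

$$
\begin{aligned}
\prod_{j=1}^N\Lambda(\mathcal B_j)\ \mathbb E_\Lambda\big[L(\mu+\nu)1\{\mu(\Theta)\le n\}\big]
&\le4\int_{\prod_j\mathcal B_j}\mathbb E_\Lambda\big[L(\mu+\nu'')1\{(\mu+\nu'')(\Theta)\le3n\}\big]\,d\Lambda^{\otimes N}\\
&\le4(3n^3)^NZ.
\end{aligned}
$$

As $N\le\ell^C$, the lemma follows. □

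**Proof of Theorem 1(a).** Let $\hat F_n$ be the empirical distribution function of $V$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

$$
\mathbb P_h(\|F_P-\hat F_n\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}. \tag{12}
$$

The claim follows from (10) and the Glivenko–Cantelli theorem. □

**Proof of Theorem 1(b).** Fix $\delta\in(0,\alpha/3)$ and define $v_n>0$ by $r\,b(v_n)=(1-\alpha+3\delta)\ell$. Then $1\le v_n\le\bar v_n$. By (7), $1-F_*(v_n)=n^{\alpha-1-3\delta+o(1)}$. Hence, with $\mathbb P_*$-probability tending to one,

$$
\text{all }V_i\in I_n\qquad\text{and}\qquad\#\{i:V_i>v_n\}\le n^{\alpha-2\delta}. \tag{13}
$$

Take $\tau_\theta$ and $q(\theta)$ from Lemma 3. By (7), uniformly in $\theta\in B$,

$$
\sup_{v\ge v_n}k(v;\theta)\le n^{o(1)}e^{-\vartheta_2b(v_n)}\qquad\text{and}\qquad q(\theta)\ge n^{-o(1)}e^{-\vartheta_2b(v_n)}.
$$

Since $\vartheta_2\le\rho r$ on $B$ and $\rho<2$, we obtain

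$$
\sup_{v\ge v_n}k(v;\theta)\le n^{o(1)}q(\theta),\qquad q(\theta)\ge2q_n,\qquad\text{where }q_n=n^{-\rho(1-\alpha)-7\delta}. \tag{14}
$$

Fix data satisfying (13) and a value of $U$ with $\lambda\le n^{1-\alpha+\delta}$. All bounds below are uniform in these choices. Put $t=\lambda q_n$, which is at most 1 because $\rho\ge1$, and let

$$
\mathcal G=\{\mu:\ \mu(\Theta)\le n,\ \ \lambda\mu(D_n)\ge n^{\alpha-\delta}\}.
$$

*Step 1.* We claim that, for every finite measure $\nu$ on $B$,

$$
\mathbb E_\Lambda\big[L(\mu+\nu)\,1_{\mathcal G}(\mu+\nu)\big]\le e^{-t\nu(B)}\exp(\ell^C)\,Z. \tag{15}
$$

We may assume $\nu(B)\le n$, since otherwise the left side vanishes. Put $\tilde\nu=\int\tau_\theta\,\nu(d\theta)$. This is a measure on $\Theta_n$ of mass $\nu(B)-\int q\,d\nu$.

Suppose $\mu+\nu\in\mathcal G$. Then $\mu(\Theta)\le n$. Since $B$ and $D_n$ are disjoint, also $\lambda\mu(D_n)\ge n^{\alpha-\delta}$. By (6), $\lambda g_\mu(V_i)\ge\ell^{-C}n^{\alpha-\delta}$ whenever $V_i>v_n$. So (13) and (14) give

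$$
\sum_{i:V_i>v_n}\frac{g_\nu(V_i)}{g_\mu(V_i)}\le\lambda\,n^{-\delta+o(1)}\int q\,d\nu\le\frac\lambda2\int q\,d\nu.
$$

For the observations above $v_n$ we use

$$
g_{\mu+\nu}(V_i)\le g_{\mu+\tilde\nu}(V_i)\exp\{g_\nu(V_i)/g_\mu(V_i)\}.
$$

For the others, Lemma 3 gives $g_{\mu+\nu}(V_i)\le(1-1/n)^{-1}g_{\mu+\tilde\nu}(V_i)$. Multiplying these bounds and accounting for the difference in total mass,

$$
L(\mu+\nu)\le4\exp\Big\{-\lambda\int q\,d\nu+\frac\lambda2\int q\,d\nu\Big\}L(\mu+\tilde\nu)\le4e^{-t\nu(B)}L(\mu+\tilde\nu).
$$

The measure $\tilde\nu$ does not depend on $\mu$, so Lemma 4 applies and gives (15).

*Step 2.* Write $e^{t\mu(B)}=\prod\{1+(e^{ts}-1)\}$, the product being over the jumps $s$ located in $B$. Expand it as a sum over finite sets of jumps, noting that all terms are nonnegative. By (9) and (15), with $\nu=\sum_{j\le m}s_j\delta_{\xi_j}$,

$$
\begin{aligned}
\mathbb E_\Lambda\big[e^{t\mu(B)}L(\mu)1_{\mathcal G}(\mu)\big]
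&=\sum_{m\ge0}\frac1{m!}\int_{((0,\infty)\times B)^m}\mathbb E_\Lambda\big[L(\mu+\nu)1_{\mathcal G}(\mu+\nu)\big]\prod_{j=1}^m(e^{ts_j}-1)\,\Lambda(ds_j,d\xi_j)\\
&\le\exp(\ell^C)\,Z\,\exp\Big\{\int_{(0,\infty)\times B}(1-e^{-ts})\,\Lambda(ds,d\xi)\Big\}\\
&\le\exp(\ell^C+\kappa t^\sigma/\sigma)\,Z.
\end{aligned}
$$

Since $\kappa t^\sigma\le\kappa_0$, formula (4) and Markov's inequality give

$$
\Pi_h\big(\mu\in\mathcal G,\ t\mu(B)>n^\delta\mid U,V\big)\le\exp(\ell^C-n^\delta)\to0.
$$

*Step 3.* By (13) and Lemma 2, the conditions imposed on $V$ and $U$, the event $\mu\in\mathcal G$ and the bound $\lambda T\ge n/2$ all hold a.a.p. Therefore, a.a.p.,

$$
P(B)=\frac{\mu(B)}T\le\frac{n^\delta}{\lambda T\,q_n}\le2n^{\rho/\bar\rho-1+8\delta}.
$$

As $\delta$ can be taken arbitrarily small, (b) follows. □

### The representations of the true density

To allow kernels to degenerate, we change coordinates.

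- Under (N), put $y=\vartheta_1$ and $z=1/\vartheta_2$. The kernel is the law of $y+S_z$, where $S_z$ is normal with mean zero and variance $z$.
- Under (G), put $y=\log(\vartheta_1/\vartheta_2)$ and $z=1/\vartheta_1$, and pass to the logarithm of the observation. The kernel is again the law of $y+S_z$, where now $e^{S_z}$ is gamma with mean one and variance $z$. Uniform distances between distribution functions are unchanged.

Set $S_0=0$ and $\bar\Theta=\mathbb R\times[0,\infty)$, so that $\Theta$ is the open subset $\{z>0\}$. Let $K_\xi$ be the law of $y+S_z$ for $\xi=(y,z)\in\bar\Theta$. It is weakly continuous in $\xi$. Probability measures on $\bar\Theta$ carry the weak topology, and we define

$$
\mathcal F=\{G\text{ on }\bar\Theta:\ F_G=F_*\}.
$$

**Lemma 5.** *(i) If $\|F_{G_j}-F_*\|_\infty\to0$, then $(G_j)$ is tight and its limit points lie in $\mathcal F$. In particular, $\mathcal F$ is compact.*

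*(ii) The laws $K_\xi$ at finitely many distinct points are linearly independent. In particular, $G_*$ is the only member of $\mathcal F$ with finite support.*

*Proof.* (i) The supremum of the density of $S_z$ tends to zero as $z\to\infty$. Under (G) this supremum equals $a^ae^{-a}/\Gamma(a)$ with $a=1/z$. For bounded $z$ the variables $S_z$ are tight. Hence, for each compact interval $I$, the set $\{\xi:K_\xi(I)\ge1/2\}$ is bounded. If all the mixtures give mass at least $1-\epsilon$ to $I$, then all $G_j$ give mass at least $1-2\epsilon$ to this set. This proves tightness, and the rest follows from the continuity of $\xi\mapsto K_\xi$.

(ii) In a linear relation, the point masses and the densities must cancel separately. Among finitely many distinct densities, take those with the smallest $\vartheta_2$, and among them the one with the largest $\vartheta_1$. It dominates all the others as $v\to\infty$, so its coefficient is zero. The argument can be repeated. □

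**Proof of Theorem 1(c), (d).** The set $\Omega=\{\theta\in\Theta:\vartheta_2<\bar\rho r\}$ is open in $\bar\Theta$. Therefore

$$
\mathcal F'=\{G\in\mathcal F:\ G(\Omega)=0\}
$$

is compact, and it does not contain $G_*$. We claim that

$$
\text{for every open }\mathcal O\supset\mathcal F',\qquad P\in\mathcal O\ \text{ and }\ Q_n\in\mathcal O\quad\text{a.a.p.} \tag{16}
$$

Choose increasing compact sets $B_j\subset\Omega$ whose interiors exhaust $\Omega$, and consider the conditions

$$
\|F_G-F_*\|_\infty\le1/j,\qquad G(B_j)\le1/j. \tag{17}
$$

For some $j$ they imply $G\in\mathcal O$. Otherwise Lemma 5(i) and the portmanteau theorem would produce a member of $\mathcal F'$ outside $\mathcal O$.

By parts (a) and (b), $P$ satisfies (17) a.a.p. for every fixed $j$. By Hoeffding's inequality and (10), $|\int\varphi\,d(Q_n-P)|\le\epsilon$ a.a.p. for each bounded measurable $\varphi$ and each $\epsilon>0$. Apply this to $1_{B_j}$ and to the kernel distribution function at finitely many points. Since $F_*$ is continuous, $Q_n$ also satisfies (17) a.a.p. This proves (16).

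The set $\{\vartheta_2\le\rho r\}$ is closed in $\bar\Theta$: it is $\{z\ge e^{-y}/(\rho r)\}$ under (G) and $\{z\ge1/(\rho r)\}$ under (N). So $\{G:G(\vartheta_2\le\rho r)<\eta\}$ is an open set containing $\mathcal F'$, and (16) gives the bounds in (c). For $\rho>1$ the set $\{\vartheta_2\le\rho r\}$ contains a neighbourhood of a true atom, so recovery fails.

Let $M_m(G)$ be the largest mass that $G$ gives to a set of at most $m$ points. This function is upper semicontinuous. Indeed, if $G_j\to G$, then along a subsequence each maximizing point either converges, or escapes to infinity and carries vanishing mass. The portmanteau theorem then applies to small closed neighbourhoods of the limits.

By Lemma 5(ii), $M_m<1$ on the compact set $\mathcal F'$. Hence $\mathcal F'$ lies in the open set $\{M_m<1-c_m\}$ for some $c_m>0$, and (16) gives (d). □

**Proof of Corollary 3.** Let $G\in\mathcal F'$ have an atom of weight $w$. Since $F_*$ is continuous, the atom is at some $\theta\in\Theta$, and $\vartheta_2\ge(1+\sigma)r$. We have $w\,k(\cdot;\theta)\le f_*$, and comparing maxima gives $w\sqrt{\vartheta_2}\le\sqrt r$. Thus $M_1\le(1+\sigma)^{-1/2}$ on $\mathcal F'$, and (16) applies. □

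### Recovery

**Lemma 6.** *Fix $\eta,\beta>0$. There are $C,\epsilon_0>0$ with the following property. For any nonnegative weights $w_i$ summing to one, the measure $P=\sum_iw_i\delta_{\zeta_i}$, with $\zeta_i$ i.i.d. from $P_0$, satisfies*

$$
\Pr\big(\|F_P-F_*\|_\infty\le\epsilon,\ \Delta(P)\ge\eta\big)\le C\epsilon^\beta\qquad(0<\epsilon<\epsilon_0).
$$

*Proof.* Put $m=\lceil2\beta\rceil$. The set $\{\Delta\ge\eta\}$ is closed, so $\mathcal F_\eta=\mathcal F\cap\{\Delta\ge\eta\}$ is compact. By Lemma 5(ii), any $G\in\mathcal F_\eta$ has $m$ distinct support points $\xi_1,\dots,\xi_m$.

The functionals $\varphi\mapsto\int\varphi'\,dK_{\xi_j}$ on $C_c^\infty(\mathbb R)$ are linearly independent. This follows from Lemma 5(ii), because a finite signed measure with zero distributional derivative vanishes. We can therefore choose $\varphi_1,\dots,\varphi_m\in C_c^\infty(\mathbb R)$ such that the map

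$$
\Phi(y,z)=\big(\mathbb E\,\varphi_i(y+S_z)\big)_{i\le m}
$$

satisfies $\partial_y\Phi(\xi_j)=\mathbf e_j$, the $j$th unit vector. As $\partial_y\Phi$ is continuous on $\bar\Theta$, there are disjoint relatively open rectangles $A_j\ni\xi_j$ on which $|\partial_y\Phi-\mathbf e_j|_1\le1/2$. Put

$$
c_G=\tfrac12\min_jG(A_j),\qquad\mathcal O_G=\{G':G'(A_j)>c_G\text{ for all }j\}.
$$

Finitely many of the open sets $\mathcal O_G$ cover $\mathcal F_\eta$. By Lemma 5(i), for small $\epsilon$ the event in the lemma forces $P$ into one of them. So it suffices to bound, for a fixed $G$, the probability of

$$
E=\{\|F_P-F_*\|_\infty\le\epsilon,\ P\in\mathcal O_G\}.
$$

Call an atom *small* if $w_i<\epsilon^{1/4}$, and *large* otherwise.

Suppose first that the small atoms have total weight greater than $c_G$. Since $P_0$ charges $\{\vartheta_2<r\}$, by (7) there is a point $v$ with $1-F_*(v)<c_G\{1-F_{P_0}(v)\}/2$. On $E$, the contribution of the small atoms to $1-F_P(v)$ then falls below its mean by at least a fixed constant. Their squared weights sum to at most $\epsilon^{1/4}$, so Hoeffding's inequality gives $\Pr(E)\le\exp(-c\,\epsilon^{-1/4})$.

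Suppose instead that their total weight is at most $c_G$. On $E$ each $A_j$ then contains a large atom, and there are at most $\epsilon^{-m/4}$ ways to choose these atoms. Fix one choice, and denote its weights by $w_j$ and its locations by $(y_j,z_j)$. Condition on all other atoms and on $z_1,\dots,z_m$.

On $E$, integration by parts gives $|\int\Phi\,dP-\int\Phi\,dG_*|_1\le C\epsilon$. If two vectors $(y_j)$ and $(y_j')$ both satisfy this bound, with the $j$th point in $A_j$, then

$$
\frac12\sum_jw_j|y_j-y_j'|\le\Big|\sum_jw_j\{\Phi(y_j,z_j)-\Phi(y_j',z_j)\}\Big|_1\le2C\epsilon.
$$

So $(y_1,\dots,y_m)$ is confined to a product of intervals of length $4C\epsilon^{3/4}$.

Under $P_0$, the conditional density of $y$ given $z$ is bounded in case (G). In case (N) it is at most $C(1+\sqrt{\vartheta_2})$, which has finite mean. The chosen atoms therefore contribute probability at most $C\epsilon^{3m/4}$. Summing over the choices gives $\Pr(E)\le C\epsilon^{m/2}$. None of the constants depends on the weights. □

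**Proof of Theorem 2.** Extend the model by further draws $\theta_{n+1},\dots,\theta_{2n}$ from $P$, with empirical measure $Q_n'$. Put

$$
E_n=\{\|\hat F_n-F_*\|_\infty\le n^{-1/4}\}\cap\{\Delta(Q_n)>\eta/2\ \text{ or }\ \Delta(Q_n')>\eta/2\}.
$$

By (12) and Hoeffding's inequality,

$$
\mathbb P_h(E_n)\le2e^{-2\sqrt n}+2Je^{-n\eta^2/8}+\mathbb P_h\big(\|F_P-F_*\|_\infty\le2n^{-1/4},\ \Delta(P)\ge\eta/4\big).
$$

Applying Lemma 6 conditionally on the weights, we see that $\sup_h\mathbb P_h(E_n)$ decays faster than any power of $n$.

We next move the supremum inside the expectation in (8). Consider a partition of $\{1,\dots,2n\}$ with $m$ blocks, of which $m'$ are not singletons. By (3), its probability is

$$
p_h=\Big[W_{2n,m}(h)(1-\sigma)^{m'}\Big]\prod_{j:\,e_j\ge2}(2-\sigma)_{e_j-2}.
$$

The last product has at most $2n$ linear factors, each at least one. Hence it varies by a factor of at most $e$ as $\sigma$ ranges over an interval of length $1/(2n)$, and the bracket is at most one.

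Divide $[0,1)$ into $2n$ such intervals. For each interval and each pair $(m,m')$, choose a point of $H$, with $\sigma$ in that interval, at which the bracket is at least half its supremum over all such points. This gives a set $H_n$ of at most $12n^3$ points such that $p_h\le2e\sum_{h'\in H_n}p_{h'}$ for every $h\in H$ and every partition.

Given the partition, the law of $(\theta_1,\dots,\theta_{2n},V)$ does not depend on $h$. Therefore

$$
\sup_{h\in H}R_n(h)\Pi_h(E_n\mid V)\le2e\sum_{h'\in H_n}R_n(h')\Pi_{h'}(E_n\mid V).
$$

By (8), the $\mathbb P_*$-expectation of the right side decays faster than any power of $n$.

Finally, given $P$ and $V$, the extra draws are i.i.d. from $P$. So for large $n$, uniformly in $h$ and $V$,

$$
\Pi_h(\Delta(P)>\eta\mid V)\le2\,\Pi_h(\Delta(Q_n')>\eta/2\mid V).
$$

The event $\|\hat F_n-F_*\|_\infty\le n^{-1/4}$ has $\mathbb P_*$-probability tending to one. On it, the posterior probability in the theorem is at most $3\,\Pi_h(E_n\mid V)$. □

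**Proof of Corollary 1.** We apply Lemma 1 with $u=n$. The resulting lower bounds on $R_n$ hold with probability tending to one.

(a) Here $\psi(n)=\kappa\log(1+n)$ in the first case, and $\psi(n)\le\kappa n^\sigma/\sigma=O(1)$ in the second. Thus $R_n(h)\ge n^{-C}$, and Theorem 2 applies.

(b) We have $R_n(\hat h)\ge n^{-C}R_n(h_0)$, and $h_0$ is covered by (a). Theorem 2 applies because it is uniform in $h$.

(c) Take $t=1/n$. On the set in the statement, $\sigma+\kappa\ge1/n$. If $\kappa\le2/n$, then $\psi(n)\le\kappa n\le2$. If $\sigma\le2/n$, then $\psi(n)\le\kappa(1+n)^\sigma\log(1+n)=O(\ell)$. Hence $\int R_n(h)\,\pi(dh)$ is at least a negative power of $n$. The posterior probability of an event $E$ is

$$
\frac{\int R_n(h)\,\Pi_h(E\mid V)\,\pi(dh)}{\int R_n(h)\,\pi(dh)},
$$

and Theorem 2 bounds the numerator. □

**Proof of Corollary 2.** Parts (a) and (b) combine Theorem 1(c) with Corollary 1(a). In (c), sufficiency follows from Corollary 1(b). If every point of the finite set has $\sigma\kappa>0$, then Theorem 1(c) holds at all of them simultaneously, and hence at the selected one. □
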